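# Template Size in Vertex-Based Synthesis of Convex Control Lyapunov Functions: Sharp Exponents and Uncomputable Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent synthesis method certifies the average cost of a nonlinear discrete-time system by testing a convex piecewise affine function at the vertices of a polyhedral template. We determine how large the best template must be to lose at most $\varepsilon$ against a convex Lipschitz control Lyapunov function with a continuous feedback. The data are Lipschitz with quadratic interpolation error, the constraints are boxes, and the reference feedback satisfies the state constraints with a margin. For $n$ states and $m$ inputs, and up to logarithmic factors, the worst-case size is $\varepsilon^{-n/2}$ for control-affine systems with a strongly convex input penalty. For general systems with $n=1$ or $m=1$, it is $\varepsilon^{-(n+m)/2}$. In all other dimensions, starting with $n=m=2$, it is finite but eventually exceeds every computable function of $1/\varepsilon$.

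**Keywords:** Nonlinear Control, Control Lyapunov Functions, Explicit Feedback, Polyhedral Computing, Lower Bounds

## 1. Introduction

Configuration-constrained polyhedra have facets and vertices that depend linearly on a common parameter (Villanueva et al., 2024). Houska et al. (2025) used them to compute control Lyapunov functions (CLFs) for linear systems, choosing templates heuristically. Villanueva et al. (2025) extended the method to nonlinear systems. They assign an input to each vertex and add a margin that grows with the distances between neighboring states and inputs. Their test is sound, but they do not estimate its conservatism.

Existing approximation theory addresses the function alone. A convex Lipschitz function of $n$ variables can be approximated within $\varepsilon$ using $O(\varepsilon^{-n/2})$ facets (Dudley, 1974), and even that many faces in total (Arya et al., 2022). Houska et al. (2026) showed that, for each accuracy, one template approximates all convex sets. These results do not control the inputs at neighboring vertices, so they do not bound the nonlinear margin.

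Interpolating inputs also brings in topology. Obstructions to continuous feedback are classical (Sontag, 1999). Franek and Krčál (2015) used extension problems to prove that robust solvability of three equations is undecidable, whereas that of two equations is decidable. Sections of surface bundles are studied by Hillman and Pedrotti (2026). The closest precursor of our two-input example is the undecidability of Hurwitz equivalence of braids (Liberman and Teicher, 2005). We use their idea of moving a trivial factor around the others, together with the subgroup of Mihailova (1958). Deducing uncomputable geometric bounds from undecidability follows Nabutovsky (1995).

### Contributions

Theorem 1 classifies the worst-case template size of the nonlinear test in every pair of dimensions, under Assumptions 1 and 2 below. For a single input, the upper bound needs no modulus of continuity of the reference feedback, and control-affine examples attain its exponent. For two states and two inputs, one smooth system with a convex cost excludes every computable convergence rate. That lower bound holds for all continuous piecewise affine (PWA) controllers, however they are certified.

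### Outline

Section 2 states the results. Section 3 proves the upper bounds and Section 4 the polynomial lower bounds. Section 5 constructs the two-input example, and Section 6 concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ depend only on the dimensions and the fixed bounds on the data, and may change between occurrences. Throughout, $\varepsilon>0$ is sufficiently small, $h=\sqrt\varepsilon$, and $\ell=\log(1/\varepsilon)$.

## 2. Vertex Certificates

### 2.1 Nonlinear System Model

Consider
$$x^+=f(x,u)+w,\qquad x\in\mathbb X=[-3,3]^n,\quad u\in\mathbb U=[-1,1]^m,\quad w\in\mathbb W,$$
with a compact convex set $\mathbb W$ and a stage cost $L\ge0$. Fix $\gamma>0$, $\sigma\ge0$ and $\Lambda\ge3m$.

**Assumption 1.** The functions $f$ and $L$ are $\Lambda$-Lipschitz on $\mathbb X\times\mathbb U$. If $\zeta=\sum_i\theta_i\zeta_i$ is a convex combination of $n+1$ points of this set with diameter $r$, then
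$$\Big\|f(\zeta)-\sum_i\theta_if(\zeta_i)\Big\|_\infty\le\gamma r^2,\qquad L(\zeta)-\sum_i\theta_iL(\zeta_i)\le\sigma r^2 .$$

These are the interpolation bounds of Villanueva et al. (2025) with both exponents equal to two. The next assumption supplies the performance against which the test is measured.

**Assumption 2.** There are a convex $\Lambda$-Lipschitz function $V:\mathbb R^n\to\mathbb R$, a continuous feedback $\mu:\mathbb X\to\mathbb U$, and a drift $d_0$ such that, for all $x\in\mathbb X$,
$$f(x,\mu(x))+\mathbb W\subseteq\mathbb X_0=[-3+\Lambda^{-1},\,3-\Lambda^{-1}]^n,$$
$$V(x)+d_0\ \ge\ L(x,\mu(x))+\max_{w\in\mathbb W}V(f(x,\mu(x))+w).$$

A *problem* consists of data satisfying both assumptions, including $d_0$. We also consider the following subclass.

**Assumption 3.** The dynamics are $f(x,u)=a(x)+B(x)u$, where the first and second derivatives of $a$ and $B$ are bounded by $\Lambda$. The function $L(x,u)+\Lambda\|x\|^2-\Lambda^{-1}\|u\|^2$ is convex.

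### 2.2 Templates and the Vertex Test

Write $\mathcal P(z)=\{\xi\in\mathbb R^{n+1}\mid G\xi\le z\}$. A *template* is an irredundantly described polyhedron $\mathcal P(\bar z)$, not necessarily simple, that is the epigraph of a convex PWA function on a full-dimensional polytope. Its *size* is its total number of vertices, edges and facets.

The admissible parameters $z$ form the closure of the set on which $\mathcal P(z)$ has the vertex–facet incidences of the template. For these parameters, $\mathcal P(z)$ is the epigraph of a function $M_z$, and its vertices $(v_i,M_z(v_i))$ depend linearly on $z$. Vertices may coincide, but $z+t\bar z$ has exactly the incidences of $\bar z$ for every $t>0$; see Houska et al. (2026, Sect. 2). The *regions* are the projections of the faces that correspond to non-vertical template facets.

Given inputs $u_i\in\mathbb U$, let $r_i$ be the diameter of the set of pairs $(v_j,u_j)$ for which $j$ shares a template facet with $i$. The *vertex test with drift $d$* requires, for every $i$, that $v_i\in\mathbb X$ and
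$$M_z(v_i)+d\ \ge\ L(v_i,u_i)+\sigma r_i^2+\max_{w\in\mathbb W,\ \|e\|_\infty\le\gamma r_i^2}M_z(f(v_i,u_i)+w+e).\tag{1}$$
By Villanueva et al. (2025, Lemma 1 and Theorem 1), passing the test bounds the optimal worst-case average cost by $d$ on $\operatorname{dom}M_z$.

### 2.3 Template Complexity

**Definition 1.** For a problem $\Pi$, let $N_\Pi(\varepsilon)$ be the least size of a template that passes (1) with $d\le d_0+\varepsilon$ and $\operatorname{dom}M_z\supseteq(1-\varepsilon)\mathbb X$. Let $N(\varepsilon)$ be its supremum over all problems, and $N_{\rm aff}(\varepsilon)$ its supremum over those satisfying Assumption 3.

The template may thus be tailored to the problem.

**Theorem 1.** *For fixed $n,m,\gamma,\sigma,\Lambda$, the following statements hold.*

*(a) In all dimensions,*
$$c\,\varepsilon^{-n/2}\le N_{\rm aff}(\varepsilon)\le C\,\varepsilon^{-n/2}\ell^{n/2}.$$

*(b) If $n=1$ or $m=1$, then*
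$$c\,\varepsilon^{-(n+m)/2}\le N(\varepsilon)\le C\,\varepsilon^{-(n+m)/2}\ell^{n/2}.$$
*For $m=1$, the lower bound already holds for control-affine dynamics with a convex cost.*

*(c) If $n,m\ge2$, then $N(\varepsilon)$ is finite. However, there is one problem $\Pi$, with $C^\infty$ dynamics and a convex cost, such that every computable $\phi:\mathbb N\to\mathbb N$ satisfies*
$$N_\Pi(1/k)>\phi(k)\quad\text{for all sufficiently large }k.$$

**Remark 1.** The optimization problem displayed by Villanueva et al. (2025) measures distances only from $(v_i,u_i)$. This replaces $r_i$ by a number in $[r_i/2,r_i]$. Theorem 1 covers that version too, because all our lower-bound examples satisfy Assumption 1 with $(\gamma/4,0)$ in place of $(\gamma,\sigma)$.

## 3. Construction of Small Templates

We use the following standard *regular refinement* (De Loera et al., 2010, Sects. 2.3 and 4.3). Let $M$ be convex and PWA on a polytope. Assign heights to a finite set that contains the vertices of its regions. On each region, let $\psi$ be the lower convex envelope of the heights in that region. For small $t>0$, the function $M+t\psi$ is convex and induces the refined subdivision.

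Generic heights give a triangulation. Suitable heights give the pulling triangulation, which has at most as many simplices as the original subdivision has flags (maximal chains of faces).

### 3.1 A Common Mesh for Two Convex Functions

The next lemma uses nets in a Hessian metric, in the spirit of Clarkson (2006), after smoothing by the entropic construction of Bubeck and Eldan (2019).

**Lemma 1.** *Let $V$ and $\Phi$ be convex and $C$-Lipschitz on $\mathbb X$. There is a convex PWA function $M$ on $\mathbb X$ with $|M-V|\le C\varepsilon$ whose regions are at most $C(\ell/\varepsilon)^{n/2}$ simplices. On each of them, $\Phi$ is within $C\varepsilon$ of an affine function.*

**Proof.** Extend both functions to convex Lipschitz functions on $\mathbb R^n$. Put $\eta=\varepsilon/\ell$, and let $\Psi_V$ be the convex conjugate of
$$A(p)=\log\int_{2\mathbb X}\exp\big(p^\top y-V(y)/\eta\big)\,dy .$$
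Let $x\in\frac32\mathbb X$. Choosing $p\in\eta^{-1}\partial V(x)$ gives $\Psi_V(x)\ge V(x)/\eta-C$. For arbitrary $p$, restrict the integral to $\|y-x\|\le\eta$, $p^\top(y-x)\ge0$. This gives $\Psi_V(x)\le V(x)/\eta+C\log(1/\eta)$. By convexity, it follows that
$$|\eta\Psi_V-V|\le C\varepsilon,\qquad\|\nabla\Psi_V\|\le C/\eta\qquad\text{on }\tfrac54\mathbb X.\tag{2}$$
Define $\Psi_\Phi$ in the same way.

A centered log-concave real random variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2019), so $A$ is self-concordant. Hence $\Psi_V$, $\Psi_\Phi$ and their sum are self-concordant on the interior of $2\mathbb X$.

We use the following properties of such a function $\Psi$ (Nesterov, 2018, Sect. 5.1). Put $\|v\|_y^2=v^\top\nabla^2\Psi(y)v$ and $r=\|x-y\|_y$. The gap at $x$ between $\Psi$ and its tangent plane at $y$ is at least $r-\log(1+r)$. If $r<1$, then $x$ is in the domain, the gap is at most $-r-\log(1-r)$, and
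$$(1-r)\|v\|_y\le\|v\|_x\le(1-r)^{-1}\|v\|_y.\tag{3}$$

Set $\tau=1/100$. Cover $\mathbb X$ greedily by ellipsoids $\{x:\|x-y\|_y\le\tau\}$, always choosing an uncovered center in $\mathbb X$. By (3), the concentric ellipsoids of radius $\tau/3$ are disjoint. They lie in $\frac54\mathbb X$.

Do this for $\Psi_V$, and let $M_V$ be $\eta$ times the maximum of the tangent planes at the centers. Then $|M_V-V|\le C\varepsilon$. By the gap estimates, the plane from a center $y$ can be active at $x\in\mathbb X$ only if $\|x-y\|_y\le2\tau$. A volume comparison using (3) therefore shows that at most $C$ planes are active on the part of $\mathbb X$ in any ellipsoid of radius $\tau$. Construct $M_\Phi$ likewise.

Now take the greedy cover for $\Psi=\Psi_V+\Psi_\Phi$. Each of its disjoint small ellipsoids contributes at least $c$ to the integral in
$$\int_{\frac54\mathbb X}\sqrt{\det\nabla^2\Psi}\ \le\ C\operatorname{vol}\big(\nabla\Psi(\tfrac54\mathbb X)\big)^{1/2}\ \le\ C\eta^{-n/2}.$$
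Here we used Cauchy–Schwarz, injectivity of $\nabla\Psi$, and (2). Thus the cover has at most $C\eta^{-n/2}$ members.

Each member lies in the corresponding ellipsoids of both summands. A face of the subdivision of $M_V+tM_\Phi$ is determined by its active planes and box constraints. Each member therefore contains boundedly many vertices, each belonging to boundedly many flags. Take $t>0$ small and pass to the pulling triangulation. $\diamond$

### 3.2 From a Mesh to a Certificate

Call $(x,u)\in\mathbb X\times\mathbb U$ *good* if $f(x,u)+\mathbb W$ lies within distance $1/(2\Lambda)$ of $\mathbb X_0$ and
$$L(x,u)+\max_{w\in\mathbb W}V(f(x,u)+w)\le V(x)+d_0+\varepsilon .$$
Every pair within distance $c\varepsilon$ of the graph of $\mu$ is good.

**Lemma 2.** *Let $M$ be convex and PWA on $\mathbb X$, with $s$ simplicial regions and $|M-V|\le C\varepsilon$. Suppose that each vertex $v$ has a good pair $(v,u_v)$, and that the pairs of each region have diameter at most $Ch$. Then $N_\Pi(C\varepsilon)\le Cs$.*

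**Proof.** Add a common constant to $M$ and $V$ so that $M\ge0$. We first split the vertical facets, since they also enter the definition of $r_i$.

Add to the gauge of $\mathbb X$ a small multiple $t$ of the positively homogeneous extension of $M|_{\partial\mathbb X}$. As in a regular refinement, the sum is convex, and its domains of linearity are the cones over the boundary simplices. Moving each boundary vertex $v$ to $v/(1+tM(v))$ thus gives a convex domain whose facets are simplices of the mesh.

Keep the function values and inputs. For small $t$, strict convexity across interior walls persists, and the domain contains $(1-\varepsilon)\mathbb X$. Use the new epigraph as the template. Its size is at most $Cs$.

Vertices that share a facet now share a region, so $r_i\le Ch$. Both margins in (1) are at most $C\varepsilon$, and all successor points lie in the domain. Goodness and the Lipschitz bounds give (1) with $d=d_0+C\varepsilon$. $\diamond$

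### 3.3 Proof of the Upper Bounds

Constant factors in the accuracy are absorbed by rescaling $\varepsilon$.

**Part (a).** Put $\hat V=V+K\operatorname{dist}(\cdot,\mathbb X_0)$ and
$$Q(x,u)=L(x,u)+\max_{w\in\mathbb W}\hat V(f(x,u)+w).$$
Let $\mu^*(x)$ minimize $Q(x,\cdot)$ over $\mathbb U$. Comparison with $\mu(x)$ shows that its successors are within $C/K$ of $\mathbb X_0$, with $C$ independent of $K$. For a large constant $K$, all pairs $(x,\mu^*(x))$ are therefore good.

The second term of $Q$ is a supremum of functions $\xi^\top f+\text{const}$ with $\|\xi\|\le C$. Their Hessians are bounded and have zero $uu$ block. By Assumption 3 and Young's inequality, there is a constant $K'$ such that
$$Q(x,u)+K'\|x\|^2-\tfrac1{2\Lambda}\|(x,u)\|^2$$
is convex. Hence $\Phi(x)=\min_uQ(x,u)+K'\|x\|^2$ is convex and Lipschitz, and
$$\frac{\Phi(x)+\Phi(x')}2-\Phi\Big(\frac{x+x'}2\Big)\ge\frac1{8\Lambda}\big\|(x,\mu^*(x))-(x',\mu^*(x'))\big\|^2 .$$
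On each simplex from Lemma 1, the left side is at most $C\varepsilon$. Apply Lemma 2.

**Part (b), $m=1$.** Lemma 1 with $\Phi=\|x\|^2$ gives simplices of diameter at most $Ch$. We refine each into $C/h$ pieces.

Give each vertex the level $\lambda(v)=\lfloor\mu(v)/h\rfloor$. Consider an edge from $v$ to $v'$ and an integer $k$ with $\lambda(v)<k<\lambda(v')$. Insert the first point of the edge at which $\mu=kh$, and give it level $k$. By continuity, these points exist and occur in order.

Fix an original simplex $\Delta$ and a vertex or inserted point $y\in\Delta$ of level $k$. We claim that the convex hull of the points of $\Delta$ with level at most $k+1$ contains a neighborhood of $y$ in $\Delta$.

- If $y$ is an original vertex, the next point on each incident edge has level at most $k+1$, which proves the claim.
- If $y$ was inserted, the hull contains a neighborhood of the lower endpoint of its edge, by the first case. It also contains a point of the edge beyond $y$. Its tangent cone at $y$ is therefore that of $\Delta$.

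Consequently there is $\delta>0$, common to these finitely many choices, such that the hull contains $y+\delta(y'-y)$ for every $y'\in\Delta$. Choose $T>2/\delta$, and refine with generic heights in $[T^{\lambda(y)},2T^{\lambda(y)}]$.

Suppose a new simplex had vertices $y$ of level $k$ and $y'$ of level at least $k+2$. At $y+\delta(y'-y)$, the envelope would be at least $\delta T^{k+2}$, because it is affine on that simplex. By the claim it is at most $2T^{k+1}$ there, a contradiction.

Each new simplex thus uses at most two consecutive levels. There are $C/h$ levels, each with boundedly many points in $\Delta$, so $\Delta$ splits into at most $C/h$ simplices. The inputs $u_v=\mu(v)$ vary by at most $2h$ on each. Apply Lemma 2.

**Part (b), $n=1$.** Start with the same mesh, and cover $\mathbb U$ by $Ch^{-m}$ closed cubes of side $h$. In each mesh interval, start at the left endpoint. From the current point $x$, move to the last point $x'$ of the interval for which $\mu(x)$ and $\mu(x')$ share a cube.

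By continuity, $x'>x$ until the right endpoint is reached. No cube is used twice. Insert these $Ch^{-m}$ points by a regular refinement, and apply Lemma 2 with $u_v=\mu(v)$.

**Finiteness in part (c).** Divide $\mathbb X\times\mathbb U$ into finitely many closed boxes of diameter at most $c\varepsilon$. For each union of boxes that contains the graph of a continuous map $\mathbb X\to\mathbb U$, choose one such map and approximate it within $c\varepsilon$ by a Lipschitz map into $\mathbb U$. Let $K\ge1$ bound these finitely many Lipschitz constants.

For any problem, consider the union of the boxes met by the graph of $\mu$. The graph of its chosen Lipschitz map consists of good pairs. Apply Lemma 1 with accuracy $\varepsilon/K^2$ and $\Phi=\|x\|^2$, followed by Lemma 2. The resulting size bound is independent of the problem. $\diamond$

## 4. Polynomial Lower Bounds

### 4.1 A Family of Test Systems

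All our examples have the form
$$f(x,u)=g(x,u)e_1,\qquad\mathbb W=[-1,1]^n,\qquad L(x,u)=V(x)+\kappa\|u\|^2,\tag{4}$$
where $e_1$ is the first unit vector and $V(x)=\max\{0,|x_1|-1\}$. On $\mathbb X\times\mathbb U$ we require
$$|g|\le\tfrac12,\qquad\|\nabla g\|\le1,\qquad\|\nabla^2g\|\le\min\{1,\gamma/2\}.$$
Below, $c_0>0$ is a rational constant small enough to ensure these bounds. Unless stated otherwise, $\kappa=0$. Assumption 1 then holds. Assumption 2 holds with $d_0=0$ whenever a continuous feedback satisfies $g(x,\mu(x))=0$.

Put $Z=[-\frac12,\frac12]^n$ and $Z_0=[-\frac13,\frac13]^n$.

**Lemma 3.** *Suppose that a template of size $s$ passes (1) for (4), with $\kappa\ge0$ and $d\le\varepsilon$. Then there is a continuous map $\tilde\mu:Z_0\to\mathbb U$ such that:*

1. *$|g(x,\tilde\mu(x))|\le3\varepsilon$ on $Z_0$;*
2. *its graph is covered by $s$ sets of diameter at most $Ch$;*
3. *it is affine on each of at most $s^{n+1}$ simplices covering $Z_0$.*

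**Proof.** Write $M=M_z$. Every $x\in Z$ is a possible successor of every state under every input. Hence $Z\subseteq\operatorname{dom}M$, and (1) gives $M(v_i)+d\ge V(v_i)+M(x)$. Since $V$ is convex and $M$ is affine on regions,
$$M(y)+d\ge V(y)+M(x)\qquad(y\in\operatorname{dom}M,\ x\in Z).\tag{5}$$

Let $x=\sum_i\theta_iv_i\in Z$ be a convex combination of at most $n+1$ vertices of one region. Let $r$ be the diameter of that region's state–input pairs, and put $g_i=g(v_i,u_i)$. The maximum in (1) includes one of the points $\pm(1+|g_i|+\gamma r^2)e_1$. Applying (5) there gives
$$M(v_i)+2d\ge|g_i|+\gamma r^2+M(x).$$
Averaging and using Assumption 1, we obtain
$$\Big|g\Big(x,\sum_i\theta_iu_i\Big)\Big|\le\sum_i\theta_i|g_i|+\gamma r^2\le2d.\tag{6}$$

To separate coincident vertices, replace $z$ by $z+t\bar z$. Triangulate without adding vertices, and interpolate the unchanged inputs. The vertices move by $O(t)$. For small $t$, the domain therefore contains $Z_0$, and each point of $Z_0$ corresponds, with the same weights, to a point of $Z$. The first two claims follow from (6), and the third by counting sets of $n+1$ vertices. $\diamond$

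### 4.2 Proof of the Lower Bounds in (a) and (b)

**Part (a).** Take $g=c_0x_1u_1$, $\kappa=1/\Lambda$ and $\mu=0$. All three assumptions hold with $d_0=0$. By Lemma 3, $Z_0$ is covered by $s$ sets of diameter $Ch$, so $s\ge ch^{-n}$.

**Part (b), $m=1$.** Put $\delta^2=12\varepsilon/c_0$, and take the control-affine system with
$$g(x,u)=c_0\delta^2\big(u-\sin(x_1/\delta)\big),\qquad\mu(x)=\sin(x_1/\delta).$$
Lemma 3 gives $|\tilde\mu-\mu|\le\frac14$. The cube $Z_0$ contains $c/h$ slabs between consecutive extrema of $\mu$. In each slab, $\tilde\mu$ takes every value in $[-\frac12,\frac12]$ along every line parallel to $e_1$.

The projection of this part of the graph onto $(x_2,\dots,x_n,u)$ thus contains a fixed $n$-dimensional box. Covering it requires $ch^{-n}$ sets of diameter $Ch$. Each set meets boundedly many slabs, so $s\ge ch^{-n-1}$.

**Part (b), $n=1$.** With the same $\delta$, consider the points of $10\delta\,\mathbb Z^{1+m}$ in $[-\frac14,\frac14]^{1+m}$. Join them by a self-avoiding lattice path that visits all points with a given state coordinate before moving right. Continue both ends by outward rays parallel to the state axis.

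Let $g$ be $c_0\delta^2$ times the mollification, at radius $\delta$, of the indicator of the points farther than $2\delta$ from the path. Then $g=0$ within distance $\delta$ of the path, and $g=12\varepsilon$ beyond distance $3\delta$. Traversing each constant-state portion while $x$ advances by $\delta/2$ gives a continuous feedback with $g(x,\mu(x))=0$.

The connected graph of $\tilde\mu$ stays within $3\delta$ of the path and joins neighborhoods of its two rays. The $3\delta$-neighborhoods of nonconsecutive edges are disjoint. The graph therefore meets the neighborhood of each of the $c\delta^{-1-m}$ intervening edges. A set of diameter $Ch$ meets boundedly many of them, so $s\ge ch^{-1-m}$. $\diamond$

## 5. Case Study: Two States and Two Inputs

We now make $g$ penalize inputs near finitely many points of the plane, called *obstacles*, whose positions depend on the state.

### 5.1 Encoding the Word Problem

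Enumerate the two-symbol Turing machines effectively and without repetition. We use the Novikov–Boone theorem in the following form (Rotman, 1995, Ch. 12). There are a finitely presented group $\mathcal G=\langle a_1,\dots,a_l\mid R_1,\dots,R_q\rangle$ and a computable sequence of words $\omega_j$, $j\ge1$, such that $\omega_j=1$ in $\mathcal G$ exactly when machine $j$ halts on empty input.

Let $\mathcal A$ be the free group on the $a_i$. The subgroup
$$\mathcal H=\{(a,a')\in\mathcal A\times\mathcal A\mid a=a'\text{ in }\mathcal G\}$$
is generated by the pairs $(a_i,a_i)$ and $(R_i,1)$ (Mihailova, 1958).

Let $\mathcal C$ be the space of ordered configurations of $2l+2$ distinct points in the open right half-plane. Fix $b=(-2,0)$ and put
$$\mathcal E=\{(p,u)\in\mathcal C\times\mathbb R^2\mid u\notin p\},\qquad\mathcal E'=\{(p,u)\in\mathcal E\mid u\ne b\}.$$
Both are fiber bundles over $\mathcal C$ (Fadell and Neuwirth, 1962), with the section $u=0$. Choose $\bar p\in\mathcal C$ with $l+1$ rational points in each of two disjoint discs in that half-plane. Then
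$$\pi_1(\mathcal E)=\mathcal F\rtimes\pi_1(\mathcal C),\qquad\mathcal F=\pi_1(\mathbb R^2\setminus\bar p,0)=\mathcal F_1*\mathcal F_2,$$
with one free factor for each disc. For $s\in\mathcal F$ and $\beta\in\pi_1(\mathcal C)$, the loop $s^\beta=\beta^{-1}s\beta$ is obtained by deforming $s$ as the obstacles move along $\beta$.

Distinguish one obstacle in each disc, and let $s_i\in\mathcal F_i$ be a free generator encircling it. Moving the distinguished obstacles around the other points of their discs defines a homomorphism $\beta:\mathcal A\times\mathcal A\to\pi_1(\mathcal C)$. Set
$$\Gamma=\beta(\mathcal H),\qquad S=s_1s_2,\qquad S_\omega=S^{\beta(\omega,1)}.$$

**Lemma 4.** *If $S_\omega$ is conjugate in $\mathcal F$ to $S^{\beta'}$ for some $\beta'\in\Gamma$, then $\omega=1$ in $\mathcal G$.*

**Proof.** Moving the first distinguished obstacle along $a$ changes $s_1$ to $Ys_1Y^{-1}$. Here $Y\in\mathcal F_1$ maps to $a$ when that obstacle is filled in. The centralizer of $s_1$ is $\langle s_1\rangle$, so the resulting loop determines $a$. The same holds in the second disc.

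Write $\beta'=\beta(a,a')$ with $(a,a')\in\mathcal H$. Both $S_\omega$ and $S^{\beta'}$ are products of a nontrivial element of $\mathcal F_1$ and one of $\mathcal F_2$. By the conjugacy theorem for free products, conjugacy forces equality of the factors. Thus $(a,a')=(\omega,1)$. $\diamond$

### 5.2 A Planar Extension Problem

Represent generators of $\Gamma$ by rational polygonal loops $\beta_1,\dots,\beta_k$. Represent $S$ and $S_\omega$ by rational polygonal loops in the closed right half-plane. These can be computed from $\omega$ using the Artin action of braids on $\mathcal F$. Let $\tau$ be the triangular loop through $0$, $(-3,1)$ and $(-3,-1)$, which encircles $b$ once.

Obtain $\Sigma$ from the rectangle $[0,2k+3]\times[0,3]$ by deleting the interiors of the squares
$$B_i=[2i+1,2i+2]\times[1,2],\qquad i=0,\dots,k.$$
Let $T_i=[2i+1,2i+2]\times[2,3]$ be the strip above $B_i$, with horizontal coordinate $t=x_1-2i-1$. Define a continuous map $\Sigma\to\mathcal E'$ by
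$$(p(x),\nu^\circ(x))=\begin{cases}(\bar p,S(t))&\text{on }T_0,\\(\beta_i(t),\tau(t))&\text{on }T_i,\ i\ge1,\\(\bar p,0)&\text{elsewhere.}\end{cases}$$
Extend $p$ over $B_0$ by $\bar p$. The image of $\pi_1(\Sigma\cup B_0)$ under $p$ is exactly $\Gamma$.

Define $\nu_\omega$ on $\partial\Sigma$ by restricting $\nu^\circ$ and replacing $S$ by $S_\omega$ on the top side of $B_0$.

**Theorem 2.** *The map $\nu_\omega$ has a continuous extension $\nu:\Sigma\to\mathbb R^2$ with $\nu(x)\notin p(x)\cup\{b\}$ for all $x$ if and only if $\omega=1$ in $\mathcal G$.*

**Proof.** Suppose that $\omega=1$, so that $\beta'=\beta(\omega,1)\in\Gamma$. Choose a loop based at $x_0=(1,2)$ that $p$ maps to $\beta'$. Drag $B_0$ along it. This gives an isotopy $\chi_t$ of $\Sigma\cup B_0$, fixed on its boundary, with $\chi_0=\mathrm{id}$ and $\chi_1|_{B_0}=\mathrm{id}$ (Farb and Margalit, 2012, Sect. 4.2).

Lift the homotopy $p\circ\chi_t|_\Sigma$ to $\mathcal E'$, starting at $(p,\nu^\circ)$. By relative homotopy lifting, we may keep the input fixed at $x_0$ and on $\partial\Sigma\setminus\partial B_0$. Compose the final lift with $\chi_1^{-1}$. The result lifts $p$, and its loop around $B_0$ represents $\beta'^{-1}S\beta'$.

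This class equals $S_\omega$ in $\pi_1(\mathcal E')$ as well as in $\pi_1(\mathcal E)$. Indeed, projecting $u$ onto the closed right half-plane maps $\mathcal E$ into $\mathcal E'$ and fixes the loops involved. The fiber group injects because the bundle has a section. We can therefore correct the boundary values by a homotopy in a collar of $B_0$.

Conversely, let $\nu$ be an extension. By approximation, we may take it piecewise linear. Choose a ray from $b$ pointing almost horizontally left, on a line that misses the images of all vertices. Its preimage under $\nu$ consists of disjoint cooriented arcs and circles.

This preimage has no endpoint on $\partial B_0$ and exactly one on each $\partial B_i$ with $i\ge1$. Those $k$ endpoints have the same sign, whereas the two ends of an arc have opposite signs. Each $B_i$ with $i\ge1$ is thus joined to the outer boundary by one of the arcs.

Cut $\Sigma$ along these $k$ arcs. The result is an annulus with inner boundary $\partial B_0$. On its other boundary, $\nu$ lies in the closed left half-plane, except on the top side of $T_0$, where it traverses $S$.

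Now forget $b$. In $\mathcal E$, the input along the left-half-plane portion contracts linearly to zero. The outer loop therefore represents $S\beta''$, where $\beta''$ is the class of $p$ along that boundary. Since $p$ extends over the disc obtained by filling in $B_0$, we have $\beta''=1$.

A path across the annulus now conjugates $S$ to $S_\omega$ in $\pi_1(\mathcal E)$. Its class projects into $\Gamma$, so it has the form $\beta'Y$ with $\beta'\in\Gamma$ and $Y\in\mathcal F$. Lemma 4 gives $\omega=1$. $\diamond$

### 5.3 One Smooth System

Choose a computable sequence of disjoint closed rational squares $Q_j\subset[-\frac13,\frac13]^2$. For the word $\omega_j$, scale and translate $\Sigma$ rationally onto a set $\Sigma_j$ in the interior of $Q_j$. Scale the input plane so that all obstacles, including $b$, and the boundary values $\nu_j$ have norm at most $2^{-j-1}$.

Compute a rational $\delta_j\in(0,2^{-j-3}]$ such that, at each state, the obstacles are at least $3\delta_j$ apart from each other and, on the boundary, from $\nu_j$. Define the closed semialgebraic set
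$$E_j=\{(x,u)\mid x\in\Sigma_j,\ u\text{ is an obstacle at }x\}\ \cup\ \{(x,u)\mid x\in\partial\Sigma_j,\ \|u-\nu_j(x)\|\ge\delta_j\}.$$

**Lemma 5.** *One can compute rational numbers $\rho_j>0$, with the closed $\rho_j$-neighborhood of $\Sigma_j$ inside the interior of $Q_j$, such that:*

1. *If the graph of a continuous map $\Sigma_j\to\mathbb R^2$ misses $E_j$, then machine $j$ halts.*
2. *If machine $j$ halts, there is a continuous $\mu_j:\mathbb R^2\to\mathbb R^2$, supported in $Q_j$ and bounded by $2^{-j}$, whose graph has distance at least $\rho_j$ from $E_j$.*

**Proof.** In the first statement, the straight homotopy from the boundary values to $\nu_j$ avoids the obstacles. Relative homotopy lifting produces an extension of $\nu_j$, and Theorem 2 applies.

For the second statement, take the extension $\nu$ from Theorem 2 and project its values onto the disc of radius $2^{-j}$. Push each value within $\delta_j$ of an obstacle radially out to distance $\delta_j$. Both operations preserve continuity and the boundary values.

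The set $\Sigma_j$ is a union of grid squares. Let $\pi$ act on each coordinate by collapsing the $\rho_j$-neighborhood of every grid value to that value, interpolating affinely in between. Suppose that $x'\in\Sigma_j$ and $\|x-x'\|\le\rho_j$. Then $\pi(x)\in\Sigma_j$ and $\|\pi(x)-x'\|\le3\rho_j$. If $x'\in\partial\Sigma_j$, then also $\pi(x)\in\partial\Sigma_j$.

Compute a common Lipschitz constant $K_j$ of the obstacles and of $\nu_j$. For either type of point $(x',u')\in E_j$, and $x$ as above,
$$\|\nu(\pi(x))-u'\|\ge\delta_j-3K_j\rho_j .$$
Choose $\rho_j$ below a third of the grid spacing, small enough for the required inclusion, and with $(1+3K_j)\rho_j\le\delta_j$. This choice does not depend on $\nu$ or on whether the machine halts. Extend $\nu\circ\pi$ from the $\rho_j$-neighborhood of $\Sigma_j$ by Tietze's theorem, with the required support and bound. $\diamond$

**Proof of the lower bound in Theorem 1(c).** By mollification, choose smooth functions $g_j\ge0$ that equal a rational constant $c_j>0$ on $E_j$ and vanish at distance at least $\rho_j$ from $E_j$. We can compute $c_j$ so small that all derivatives of $g_j$ of order at most $j+2$ are bounded by $c_02^{-j}$. Set
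$$g=\sum_{j\text{ halts}}g_j,\qquad\mu=\sum_{j\text{ halts}}\mu_j .$$
Then $g$ is $C^\infty$ and $\mu$ is continuous. Since the squares are disjoint, $g(x,\mu(x))=0$. In higher dimensions, let both functions ignore the extra coordinates and pad $\mu$ with zeros. Equation (4) now defines a problem $\Pi$ with $d_0=0$.

Let $s(k)$ be the least number of simplices of a continuous PWA map $\tilde\mu:Z_0\to\mathbb U$ with $g(x,\tilde\mu(x))\le3/k$. Lemma 3 gives $s(k)\le N_\Pi(1/k)^{n+1}$. It suffices to show that $s(k)$ eventually exceeds every nondecreasing computable function $\phi$.

Let $D(j,s)$ be the statement that some continuous PWA map $Z_0\to\mathbb U$ with at most $s$ simplices has a graph whose $(x_1,x_2,u_1,u_2)$ coordinates avoid $E_j$. Quantifying over simplex vertices and affine coefficients makes this a first-order sentence over the reals, with rational coefficients. It is therefore decidable (Tarski, 1951). By Lemma 5, it implies that machine $j$ halts.

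Compute strictly increasing integers $k_q$ such that $3/k_q<c_j$ for every machine $j$ with at most $q$ states. Let $\Theta(q)$ be the longest running time among those machines for which $D(j,\phi(k_{q+1}))$ holds, or zero if there are none. All of them halt, so $\Theta$ is computable.

Suppose that $s(k)\le\phi(k)$ for some $k\in[k_q,k_{q+1}]$. The corresponding map avoids $E_j$ for every halting machine with at most $q$ states. Hence $\Theta(q)$ is the longest running time of all such machines. That running time eventually exceeds every computable function of $q$ (Radó, 1962). Thus $s(k)\le\phi(k)$ holds for only finitely many $k$. $\diamond$

**Corollary 1.** *For this system, the least number of simplices of a continuous PWA feedback with worst-case average cost at most $1/k$, from any given initial state, eventually exceeds every computable function of $k$. A piecewise constant feedback with $O(k^n)$ cells achieves the same cost.*

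**Proof.** For any feedback $\tilde\mu$ and any $x\in Z$, the disturbance can move the state to $x$ and then alternate it between $x$ and $(1+g(x,\tilde\mu(x)))e_1$. The average cost of this orbit is $g(x,\tilde\mu(x))/2$. A continuous PWA feedback therefore needs at least $s(k)$ simplices.

For the second claim, divide $\mathbb X$ into cubes of side at most $c/k$, and use the value of $\mu$ at each center. All resulting pairs are good with $\varepsilon=1/k$. Summing their dissipation inequalities bounds the average cost by $1/k$. $\diamond$

## 6. Conclusion

Under Assumptions 1 and 2, the vertex test has a computable worst-case convergence rate exactly when there is one state or one input. In those cases its template size has the exponent $(n+m)/2$. Control-affine dynamics with a strongly convex input penalty reduce the exponent to $n/2$ in all dimensions. Without such structure, no change of template or margin can give a computable rate while the controller remains continuous and PWA.

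These are worst-case results, and the system in part (c) is defined through the halting set. We have not determined whether the logarithmic factors are necessary. The exponent for control-affine systems with several inputs and a merely convex cost also remains open.
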